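# A Direct Proof of Safety for Adaptive Deep Neural Network-Based Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sweatland, Patil, and Dixon proposed a safety filter whose margin shrinks as a deep neural network (DNN) learns the unknown drift online. In this paper, their forward invariance theorem is proved by one first-exit argument, which yields the weight error bound and safety together and does not use continuity of the controller. Completeness of solutions follows from a short convexity argument and Peano's theorem. The design bounds, gain condition, and initial conditions have the same form as in the original theorem. Three conditions on which the original argument tacitly relies are made explicit: the network has an output bias, the Jacobian constant accounts for the adaptation gain $\alpha$ (automatic when $1/2\le\alpha\le1$), and, for completeness only, the constraints are strictly feasible. Examples show that none of the three can simply be omitted.

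## I. INTRODUCTION

A control barrier function (CBF) converts a state constraint into an inequality on the input [2]. When the drift is unknown, the inequality must be tightened to cover the model error. Adaptive CBFs [3], [4] use online parameter estimates for this purpose, and recent designs for parametric uncertainty base the margin on a computable error bound [5], [6]. Sweatland, Patil, and Dixon [1] treat an unstructured drift by training a DNN online, with an identifier closely related to that of [7]. Their main result [1, Theorem 2] asserts that the resulting controller renders the safe set forward invariant.

The difficulty is that the margin is valid only while the state is safe, and the state is safe only while the margin is valid. In [1], the two implications are handled in sequence. Continuity of the controller is imported from [8, Theorem 4], and a separate theorem bounds the weight error along solutions that start in the interior of the safe set and remain in the set. Safety is then drawn from [8, Theorem 1], and completeness from [9, Proposition 3] and a further theorem on differential inclusions. This route needs the barrier inequality just outside the safe set, where the error bound has not been established.

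In this paper, the two implications are closed at once by observing that the error bound is *strict*. The least squares gain never reaches its ceiling, so the weight error stays strictly below its Lyapunov bound. The bound therefore survives for a short time after any supposed exit, and during that time no exit is possible. The argument covers initial states on the boundary. Its only imported facts are Peano's theorem and the standard properties of the projection operator.

The Lyapunov function and its estimate are taken from [1], with one factor corrected, and the bound on the gain matrix goes back to [10]. Monotonicity of each barrier outside its sublevel set is the mechanism behind the invariance results in [9]. Lemma 1 is a known fact of parametric optimization [8], [11] and is reproved here. Safety under discontinuous controllers is studied in [12], [13].

Read literally, [1, Theorem 2] is false, as Section V shows. It is proved here with the three conditions named in the abstract, each of which is needed by a step of the original proof. For $1/2\le\alpha\le1$, the controller and all constants are exactly those of [1]. For $\alpha>1$, it suffices to multiply the constant $c_2$ of [1] by $\alpha$.

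## II. NOTATION AND PRELIMINARIES

The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\succeq$ and $\succ$ denote the semidefinite and definite orders. Vector inequalities are componentwise. Time is measured from the initial instant.

### A. Deep Neural Network Model

The network is any $C^1$ map $\Phi:\mathbb R^n\times\mathbb R^p\to\mathbb R^n$ with an *output bias*, meaning that $n$ of its parameters are added directly to its $n$ outputs. In the feedforward model of [1], the constant node of the last hidden layer supplies this bias. The Jacobian $\Phi'\triangleq\partial\Phi/\partial\theta$ then contains the columns of $I_n$, so
$$\|v\|\le\|v^\top\Phi'\|\qquad\text{for all }v\in\mathbb R^n.\tag{1}$$

## III. PROBLEM FORMULATION

### A. Dynamic Model

The plant is
$$\dot x=f(x)+g(x)u,\qquad u\in\Psi(x)\subset\mathbb R^m,\tag{2}$$
where $f$ is $C^1$ and unknown, and $g$ is continuous and known. Solutions are locally absolutely continuous and need not be unique. Relations involving time derivatives hold almost everywhere. A set is *forward invariant* if every maximal solution starting in it remains in it and is complete, that is, defined on $[0,\infty)$.

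### B. Control Barrier Functions (CBFs)

The safe set $\mathcal S\triangleq\{x:B(x)\le0\}$ is compact, where $B:\mathbb R^n\to\mathbb R^d$ is $C^1$. The function $\gamma:\mathbb R^n\to\mathbb R^d$ is continuous. As in [1], $\gamma_i\ge0$ at the points near $M_i\triangleq\{x\in\partial\mathcal S:B_i(x)=0\}$ where $B_i>0$. Every point of $\mathcal S\setminus M_i$ has a neighborhood on which $B_i\le0$. Hence there is an open set $\mathcal O\supset\mathcal S$ such that, for every $i$,
$$x\in\mathcal O,\ B_i(x)>0\quad\Longrightarrow\quad\gamma_i(x)\ge0.\tag{3}$$
The analysis takes place in $\mathcal O$. This set may be shrunk freely, because a solution cannot leave $\mathcal S$ without entering $\mathcal O\setminus\mathcal S$.

### C. Deep Neural Network (DNN) Approximation

Let $\theta^*$ be the ideal weight vector, $\hat\theta$ its estimate, $\tilde\theta\triangleq\theta^*-\hat\theta$, and $\mathcal B$ the closed ball of radius $\Xi>0$ about $\theta^*$. From here on, $\Phi$ and $\Phi'$ are evaluated at $(x,\hat\theta)$. The residual $\Delta(x,\hat\theta)$ is defined by
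$$f(x)=\Phi+\Phi'\tilde\theta+\Delta.\tag{4}$$
Neither the optimality of $\theta^*$ nor the convexity of the training loss assumed in [1] will be used.

### D. Adaptive DNN-Based Identifier Design

With $\tilde x\triangleq x-\hat x$, $\tilde f\triangleq f(x)-\hat f$, and $P\triangleq\Gamma^{-1}\succ0$, the identifier of [1] is
$$\dot{\hat x}=\hat f+g(x)u+k_x\tilde x,\qquad \dot{\hat f}=k_f(\dot{\tilde x}+k_x\tilde x)+\tilde x,\tag{5}$$
$$\dot{\hat\theta}=\operatorname{proj}\Big(\Gamma\big(-k_\theta\hat\theta+\alpha\Phi'^\top(\hat f-\Phi)\big)\Big),\tag{6}$$
$$\dot P=-\beta P+\Phi'^\top\Phi',\qquad\beta\triangleq\beta_0\big(1-\|\Gamma\|/\kappa_0\big),\tag{7}$$
where all gains are positive and $\|\Gamma(0)\|<\kappa_0$. Three properties of the smooth projection [14, Appendix E] are used. It is a continuous function of its argument $\tau$ and of $(\hat\theta,\Gamma)$, it keeps $\hat\theta$ in $\mathcal B$, and it satisfies $-\tilde\theta^\top P\operatorname{proj}(\tau)\le-\tilde\theta^\top P\tau$.

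Writing $\dot f\triangleq\frac{d}{dt}f(x)$, (2) and (5) give
$$\dot{\tilde x}=\tilde f-k_x\tilde x,\qquad\dot{\tilde f}=\dot f-k_f\tilde f-\tilde x.\tag{8}$$
Since $\|\Gamma\|P\succeq I$, (7) gives $\dot P\succeq-\beta_0(P-I/\kappa_0)$. Thus $e^{\beta_0t}(P-I/\kappa_0)$ is nondecreasing, and
$$P(t)\succ I/\kappa_0\qquad\text{for all }t.\tag{9}$$

The controller is built from the following design bounds.

**Assumption 1.** The constants $\bar\theta,\bar f,F,\kappa_1,\chi,c_1,c_2>0$ and $\beta_1\ge0$ satisfy:

(a) $\|\theta^*\|\le\bar\theta$, and $\|f\|\le\bar f$ on $\mathcal S$.

(b) Along closed-loop solutions, as long as $x$ remains in $\mathcal S$, $\|\dot f\|\le F$, $\Gamma\succeq\kappa_1I$, and $\beta\ge\beta_1$.

(c) For $x\in\mathcal O$ and $\|\tilde\theta\|\le\chi$,
$$\|\Delta\|\le c_1,\qquad\Big(\alpha^2-\big(\alpha-\tfrac12\big)c_2\Big)\|\Phi'\|^2\le c_2^2.\tag{10}$$

*Remark 1.* These are the bounds of [1], where $F$ is written $\bar{\dot f}$, except that [1] asks for $\|\Phi'\|_F\le c_2$ (Frobenius norm) in place of the second inequality in (10). For $1/2\le\alpha\le1$, that bound implies the one in (10). For $\alpha>1$, a factor $\alpha$ is lost between Eqs. (16) and (17) of [1]. Restoring it amounts to requiring $\alpha\|\Phi'\|_F\le c_2$, which again implies the bound in (10).

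## IV. STABILITY ANALYSIS

Let $z\triangleq(\tilde x,\tilde f,\tilde\theta)$ and $V\triangleq\frac12\big(\|\tilde x\|^2+\|\tilde f\|^2+\tilde\theta^\top P\tilde\theta\big)$. The constants of [1] are
$$\lambda_1\triangleq\tfrac12\min\{1,\kappa_0^{-1}\},\qquad\lambda_2\triangleq\tfrac12\max\{1,\kappa_1^{-1}\},\qquad C\triangleq\tfrac12\big(F+c_2c_1^2+k_\theta\bar\theta^2\big),$$
$$\lambda_3\triangleq\min\Big\{k_x,\ k_f-\frac{F+c_2}2,\ \frac{\beta_1}{2\kappa_0}+\frac{k_\theta}2-c_2\Big\}.$$

Suppose that $\lambda_3>0$, and that $x\in\mathcal S$ and $\|z\|\le\chi$ on an interval $[0,T]$. On this interval, $\lambda_1\|z\|^2\le V\le\lambda_2\|z\|^2$. Set $w\triangleq\Phi'\tilde\theta$, so that $\hat f-\Phi=w+\Delta-\tilde f$ by (4). Then (6)–(8) and the projection inequality give
$$\dot V\le-k_x\|\tilde x\|^2-k_f\|\tilde f\|^2-\tfrac\beta2\tilde\theta^\top P\tilde\theta+\tilde f^\top\dot f+k_\theta\tilde\theta^\top\hat\theta+\Big[\alpha w^\top(\tilde f-\Delta)-\big(\alpha-\tfrac12\big)\|w\|^2\Big].$$
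Here $2\tilde f^\top\dot f\le F(\|\tilde f\|^2+1)$, and $2\tilde\theta^\top\hat\theta\le\bar\theta^2-\|\tilde\theta\|^2$ because $\tilde\theta+\hat\theta=\theta^*$. By Young's inequality and (10), the bracket is at most
$$\Big(\frac{\alpha^2}{c_2}-\alpha+\frac12\Big)\|w\|^2+\frac{c_2}4\|\tilde f-\Delta\|^2\le c_2\|\tilde\theta\|^2+\frac{c_2}2\big(\|\tilde f\|^2+c_1^2\big).$$
Together with (9) and $\beta\ge\beta_1$, this yields $\dot V\le-\lambda_3\|z\|^2+C\le-\mu V+C$, where $\mu\triangleq\lambda_3/\lambda_2$. Integration gives
$$V(T)\le\lambda_1\rho\big(T,\|z(0)\|\big),\qquad\rho(t,a)\triangleq\frac{\lambda_2}{\lambda_1}\Big(a^2e^{-\mu t}+\frac C{\lambda_3}\big(1-e^{-\mu t}\big)\Big).\tag{11}$$

As in [1], let $\mathcal Z\triangleq(\Xi^2+4\bar f^2)^{1/2}$ and $\chi_\theta(t)\triangleq\min\{\Xi,\sqrt{\rho(t,\mathcal Z)}\}$. For $q=(t,x,\hat\theta)\in[0,\infty)\times\mathcal O\times\mathcal B$, define
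$$\mathcal C_i(q,u)\triangleq\|\nabla B^\top\Phi'\|(\chi_\theta+c_1)+\nabla B_i^\top(\Phi+gu)+\gamma_i.$$
If $\|\tilde\theta\|\le\chi_\theta$ and $\|\Delta\|\le c_1$, then (1) gives
$$\nabla B_i^\top(\Phi'\tilde\theta+\Delta)\le\|\nabla B_i^\top\Phi'\|\chi_\theta+\|\nabla B_i\|c_1\le\|\nabla B^\top\Phi'\|(\chi_\theta+c_1),\tag{12}$$
and hence, by (4),
$$\nabla B_i^\top(f+gu)\le\mathcal C_i(q,u)-\gamma_i(x).\tag{13}$$

**Definition 1** ([1, Definition 3]). The function $B$ of Section III-B is an *adaptive DNN CBF (aDCBF)* if
$$K_d(q)\triangleq\{u\in\Psi(x):\mathcal C(q,u)\le0\}$$
is nonempty for every $q$.

The controller $\kappa^*(q)$ minimizes a cost $Q(x,\cdot)$ over $K_d(q)$. The minimizer exists and is unique under the following hypotheses from [1].

**Assumption 2.** The input set is $\Psi(x)=\{u:\psi(x,u)\le0\}$, and $\psi$ and $Q$ are continuous. Each $K_d(q)$ is convex. On it, the components of $\psi(x,\cdot)$ are convex, and $Q(x,\cdot)$ is strictly convex with compact sublevel sets.

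An input is *strictly feasible* at $q$ if $\mathcal C(q,u)<0$ and $\psi(x,u)<0$. The existence of such inputs is a hypothesis of the continuity result invoked in the proof of [1, Theorem 2]. Here it serves only to continue solutions.

**Lemma 1.** If Assumption 2 holds and every $q$ has a strictly feasible input, then $\kappa^*$ is continuous.

*Proof:* Let $q_j\to q$, $u\triangleq\kappa^*(q)$, and $u_j\triangleq\kappa^*(q_j)$. If $u^\circ$ is strictly feasible at $q$, then so is $u+s(u^\circ-u)$ for $0<s\le1$, and each such point lies in $K_d(q_j)$ for large $j$. Hence there are $v_j\in K_d(q_j)$ with $v_j\to u$.

If $u_j\not\to u$, then $\|u_j-v_j\|\ge r>0$ along a subsequence. Let $y_j$ be the point of the segment $[v_j,u_j]$ at distance $r$ from $v_j$. By convexity, $y_j\in K_d(q_j)$ and $Q(x_j,y_j)\le Q(x_j,v_j)$. The $y_j$ are bounded, and a limit point $y$ satisfies $y\in K_d(q)$, $Q(x,y)\le Q(x,u)$, and $\|y-u\|=r$. This contradicts uniqueness of the minimizer. ∎

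**Theorem 1** (cf. [1, Theorem 2]). Let $\Phi$ have an output bias, let $B$ be an aDCBF, and suppose that Assumptions 1 and 2 hold and $\lambda_3>0$. Consider (2) and (5)–(7) with $u=\kappa^*$, initialized so that $\hat x(0)=x(0)\in\mathcal S$, $\|\hat f(0)\|\le\bar f$, $\hat\theta(0)\in\mathcal B$, and
$$\|z(0)\|^2\le\frac{\lambda_1}{\lambda_2}\chi^2-\frac C{\lambda_3}.\tag{14}$$

1) Every solution satisfies $x(t)\in\mathcal S$ and $\|z(t)\|^2\le\rho(t,\|z(0)\|)<\chi^2$ on its whole domain.

2) If every $q$ has a strictly feasible input, then every maximal solution is complete, so $\mathcal S$ is forward invariant.

*Proof:* 1) The initialization gives $\|z(0)\|\le\mathcal Z$. Since $C>0$, (14) gives $\|z(0)\|<\chi$ and $\rho(t,\|z(0)\|)<\chi^2$ for all $t$. By (11), it suffices to show that the closed condition
$$x\in\mathcal S,\qquad\|z\|\le\chi\tag{15}$$
never fails.

Suppose that it does, and let $T$ be the infimum of the times of failure. Then (15) holds on $[0,T]$, so (11) applies and gives
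$$\|z(T)\|<\chi,\qquad\|\tilde\theta(T)\|^2<\rho(T,\mathcal Z).$$
The second inequality is strict because $\rho(T,\mathcal Z)>0$ and, by (9), $\lambda_1\|\tilde\theta\|^2<V$ whenever $\tilde\theta\ne0$.

By continuity, both inequalities persist on some interval $[T,T+\eta]$ with $\eta>0$. The projection gives $\|\tilde\theta\|\le\Xi$, so $\|\tilde\theta\|\le\chi_\theta$ and $\|\Delta\|\le c_1$ on that interval. There, (13) and $u\in K_d$ give $\frac d{dt}B_i(x)\le-\gamma_i(x)$, which is nonpositive whenever $B_i(x)>0$ by (3). Thus each $\max\{B_i(x),0\}$ is nonincreasing and remains zero. Hence (15) holds on $[0,T+\eta]$, contrary to the choice of $T$.

2) By (8), $\dot{\hat f}=k_f\tilde f+\tilde x$. By Lemma 1, the closed loop is therefore an ordinary differential equation in $(x,\hat x,\hat f,\hat\theta,P)$ with a continuous right-hand side. For $\hat\theta\notin\mathcal B$, evaluate $\kappa^*$ at the nearest point of $\mathcal B$; the projection ensures that these values are never visited.

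By part 1) and $I/\kappa_0\preceq P\preceq I/\kappa_1$, every solution stays in a compact subset of the state domain. A solution on a bounded time interval thus has a bounded derivative and a limit at the right endpoint. Peano's theorem continues it from there, so it is not maximal. ∎

The proof is complete. The following remarks concern the scope of the hypotheses.

*Remark 2.* The constant $F$ enters $\lambda_3$, so the theorem presupposes it. To see that it can be chosen without circularity, note that $t$ and $F$ enter $\kappa^*$ only through the number $\chi_\theta\in[0,\Xi]$. If the hypotheses of Lemma 1 hold for each such number, its proof shows that $\kappa^*$ is continuous on the compact set $[0,\Xi]\times\mathcal S\times\mathcal B$. Any positive upper bound for $\|\frac{\partial f}{\partial x}(f+g\kappa^*)\|$ on that set serves as $F$.

*Remark 3.* The output bias is used only in the last step of (12). If the middle expression of (12) is taken as the margin in $\mathcal C_i$, the same proof applies to every $C^1$ architecture.

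*Remark 4.* In [1], the bounds on $\Delta$ and $\Phi'$ are stated without restriction on $x$. If (10) is known only for $x\in\mathcal S$, Theorem 1 still holds, provided $\Phi$ is $C^2$ and every $q$ has a strictly feasible input. Only the step after time $T$ changes.

Let $h\triangleq\sum_i\max\{B_i,0\}$, and consider the indices $i$ for which $B_i$ takes positive values arbitrarily near $x(T)$. For these, $\gamma_i(x(T))\ge0$. Applying (13) at time $T$ to a strictly feasible input gives a vector $v$ and $\epsilon>0$ with $\nabla B_i^\top v\le-\epsilon$ near $x(T)$ for all such $i$. Hence $x+h(x)v/\epsilon\in\mathcal S$ for $x$ near $x(T)$. Since $\Delta$ is locally Lipschitz, $\|\Delta\|\le c_1+O(h)$. Thus $\dot h\le Lh$ just after $T$ for some constant $L$, and Grönwall's inequality gives $h=0$.

## V. EXAMPLE STUDIES

Each example satisfies the hypotheses stated in [1, Theorem 2], whose development allows arbitrary architectures, and violates its conclusion. In all three,
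$$n=m=p=1,\quad g=1,\quad B=x^2-1,\quad\gamma=KB\ \ (K>0),\quad\mathcal O=(-2,2),$$
$$\kappa_0=\beta_0=2,\qquad\Gamma(0)=\kappa_1=c_2=\bar\theta=1.$$
The regularized loss of [1] on $[-2,2]$ is strictly convex in $\theta$, with minimizer $\theta^*=0$. Also $\Delta=f(x)$ and $\Phi'$ is constant, so $\chi$ can be taken large enough for (14). In the first two examples $\Phi(x,\theta)=\theta$, which gives $\Gamma\equiv\beta\equiv\beta_1=1$ and
$$\mathcal C=2|x|(\chi_\theta+c_1)+2x(\hat\theta+u)+K(x^2-1).$$

### A. Large Adaptation Gain

Let $N$ be large and $\delta\triangleq1/(200N)$. Choose a $C^1$ function $f$ with $f=-N$ for $x\le1-2\delta$, $f=N$ for $x\ge1-\delta$, and $0\le f'\le3N/\delta$. Let $\Xi=\bar f=c_1=N$, $\Psi=\mathbb R$, and $Q=(u-u_{\rm nom})^2$, where $u_{\rm nom}\triangleq N/4-f(x)$.

Take $K$ so large that $u_{\rm nom}$ is feasible whenever $|x|\le1-\delta$. Then $\dot x=N/4$ wherever $f'\ne0$, so $F=150N^3$ is valid. Set $k_x=k_f=F$ and $\alpha=k_\theta=N^2$, and let the projection be inactive for $|\hat\theta|\le3N/4$. Then $\lambda_3=N^2/2-3/4$ and $C=75N^3+N^2$, so $\chi_\theta=O(\sqrt N)$ for $t\ge3/N$.

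Apply $u_{\rm nom}$ from $x=\hat x=0$, $\hat f=-N$, and $\hat\theta=-N/2$. Then $x=Nt/4$ and $\dot{\hat\theta}=N^2(\hat f-2\hat\theta)$. By (8), $e\triangleq(\tilde x,\tilde f)$ satisfies $\frac12\frac d{dt}\|e\|^2\le F\|e\|(1-\|e\|)$. Hence $|\tilde f|\le1$, $|\hat\theta|\le(N+1)/2$, and $|\dot{\hat\theta}|\le2N^2(N+1)$.

The estimate $\hat\theta$ equals $-N/2$ until $x=1-2\delta$, and reaching $x=1$ takes a further time $1/(25N^2)$. Thus $\hat\theta\le-0.4N$ up to that instant. For $1-\delta\le x\le1$, it follows that
$$\mathcal C(q,u_{\rm nom})\le2x(\chi_\theta-0.15N)<0.$$
Therefore $\kappa^*=u_{\rm nom}$ until after $x$ crosses $1$, and the closed loop leaves $\mathcal S$. The only hypothesis of Theorem 1 that fails is the second inequality in (10).

### B. Loss of Strict Feasibility

Let $f=0$, $\psi=x(u+1)$, $Q=(u-1)^2$, $\alpha=\Xi=\bar f=c_1=F=K=1$, and $k_x=k_f=k_\theta=4$. Then $\lambda_3>0$ and every $K_d(q)$ is nonempty. Near the origin, $\kappa^*=-1$ for $x>0$ and $\kappa^*=1$ for $x\le0$.

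A solution from $x(0)=0$ would satisfy $\frac d{dt}x^2\le0$, so $x\equiv0$, which contradicts $\dot x=\kappa^*=1$. No solution exists on an interval of positive length, and completeness fails.

### C. Absence of an Output Bias

Let $\Phi\equiv0$, $f\equiv1$, $\Psi=\mathbb R$, $Q=u^2$, and $\beta_1=0$, with the remaining constants as in Section V-B. The margin vanishes although $\Delta=1$. The controller is continuous and equals $0$ at $x=1$, so a solution starting there has $\dot x(0)=1$ and leaves $\mathcal S$.

## VI. CONCLUSION

The forward invariance theorem of [1] follows from one Lyapunov estimate and one first-exit argument, because a strict error bound remains valid slightly beyond the safe set. Under the design bounds and initial conditions of [1], safety holds when the network has an output bias and $c_2$ accounts for the adaptation gain. Strict feasibility then gives completeness through Peano's theorem. The extension in [1] to intermittent state feedback is not addressed here.

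## REFERENCES

[1] H. M. Sweatland, O. S. Patil, and W. E. Dixon, "Adaptive deep neural network-based control barrier functions," arXiv:2406.14430, 2024.

[2] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] A. J. Taylor and A. D. Ames, "Adaptive safety with control barrier functions," in *Proc. Amer. Control Conf.*, 2020.

[4] B. T. Lopez, J.-J. E. Slotine, and J. P. How, "Robust adaptive control barrier functions: An adaptive and data-driven approach to safety," *IEEE Control Syst. Lett.*, vol. 5, 2021.

[5] E. Daş, D. E. J. van Wijk, T. G. Molnar, A. D. Ames, and J. W. Burdick, "Robust adaptive backup control barrier functions," arXiv:2607.20842, 2026.

[6] A. Dorsey, K. Garg, and A. Goel, "Reach-stabilize control of control-affine systems with unknown affine parameters," arXiv:2610.11900, 2026.

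[7] O. S. Patil, E. J. Griffis, W. A. Makumi, and W. E. Dixon, "Simultaneous online system identification and control using composite adaptive Lyapunov-based deep neural networks," arXiv:2311.13056, 2023.

[8] A. Isaly, M. Ghanbarpour, R. G. Sanfelice, and W. E. Dixon, "On the feasibility and continuity of feedback controllers defined by multiple control barrier functions," *IEEE Trans. Autom. Control*, 2024.

[9] M. Maghenem and R. G. Sanfelice, "Sufficient conditions for forward invariance and contractivity in hybrid inclusions using barrier functions," *Automatica*, vol. 124, 2021.

[10] J.-J. E. Slotine and W. Li, "Composite adaptive control of robot manipulators," *Automatica*, vol. 25, 1989.

[11] W. W. Hogan, "Point-to-set maps in mathematical programming," *SIAM Rev.*, vol. 15, 1973.

[12] J. Usevitch, K. Garg, and D. Panagou, "Strong invariance using control barrier functions: A Clarke tangent cone approach," arXiv:2004.03733, 2020.

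[13] P. Mestres, A. Allibhoy, and J. Cortés, "Regularity properties of optimization-based controllers," arXiv:2311.13167, 2023.

[14] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.
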